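# Levenberg–Marquardt Methods Based on Rarely Accurate Gradient Models, with Exact Conditions for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levenberg–Marquardt method of Bergou, Gratton, and Vicente updates its regularization parameter using a lower estimate $p_j$ of the probability that the $j$th gradient model is accurate. Its convergence theory confines $p_j$ to a fixed compact subinterval of $(0,1)$. We replace the endpoints of this interval by nonincreasing sequences. We then give an explicit series whose divergence is necessary and sufficient to guarantee that a subsequence of the gradients tends to zero almost surely. The setting is that of exact function values, a Lipschitz gradient, bounded Jacobian models, and steps with Cauchy decrease. For deterministic nonincreasing $p_j$ the condition is $\sum p_j^{3/2}j^{-1/2}=\infty$, so the critical decay is $j^{-1/3}$. If only the lower endpoint decreases, its critical decay is $j^{-1/4}$. As a consequence, calling the exact gradient more often can destroy convergence. Underestimating the probability by a fixed factor moves the critical decay to $j^{-1/2}$. Finally, we give a modified method whose whole sequence of gradients tends to zero almost surely whenever $\sum p_j=\infty$.

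**Key words.** Levenberg–Marquardt method, nonlinear least squares, random models, vanishing probabilities, global convergence, nonconvergence, reflected martingales

## 1. Introduction

This paper deals with nonlinear least squares problems in which an accurate gradient is a scarce resource. Motivated by data assimilation, Bergou, Gratton, and Vicente [3] proposed a Levenberg–Marquardt method for gradient models that are accurate only with some probability. A distinctive feature of their method is that a lower estimate $p_j$ of this probability, called the guess, enters the algorithm and may change at every iteration. The regularization parameter is divided by $\lambda^{(1-p_j)/p_j}$ after a very successful iteration, subject to a fixed lower bound, and is multiplied by $\lambda$ otherwise. They proved that $\liminf\|\nabla f(x_j)\|=0$ almost surely when $0<p_{\min}\le p_j\le p_{\max}<1$.

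In [3, section 6.2] the probability is under the control of the user, who tosses a coin to choose between an expensive exact gradient and a cheap approximation. Any $p_{\min}>0$ is allowed, and the update makes sense for every $p_j>0$. It is therefore natural to ask: *how fast may the probabilities tend to zero before global convergence is lost?*

One might expect the answer $\sum p_j=\infty$. This condition provides infinitely many accurate models, and the update is designed to compensate for their rarity. The true answer is more restrictive. Suppose that $a_j\le p_j\le b_j$ for two nonincreasing sequences in $(0,1)$. Under the assumptions of section 2, we prove that convergence is guaranteed, for all admissible problems, models, and guesses, if and only if

$$
\sum_{j\ge0}a_j^2\left(\sqrt{v_{j+1}}-\sqrt{v_j}\right)=\infty,\qquad\text{where}\quad v_k=\sum_{j<k}\frac1{b_j}. \tag{1}
$$

The first two rows of the table below are special cases of (1). The last two concern possible remedies.

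| Setting | Exact condition for guaranteed convergence | If $a_j\asymp j^{-r}$ |
|---|---|---|
| Any guesses in $[a_j,p_{\max}]$ | $\sum a_j^2j^{-1/2}=\infty$ | $r\le1/4$ |
| $p_j=a_j$ | $\sum a_j^{3/2}j^{-1/2}=\infty$ | $r\le1/3$ |
| $p_j=a_j$, true probability at least $(1+\delta)p_j$, $\delta>0$ | $\sum a_j^2=\infty$ | $r\le1/2$ |
| $p_j=a_j$, modified method (Algorithm 5.1) | $\sum a_j=\infty$ | $r\le1$ |

The gap between the first two rows has an unexpected consequence. On a one-dimensional quadratic with a biased cheap gradient, the method converges if the exact gradient is called with probability $p_j=0.99(j+1)^{-0.3}$. Yet it converges almost surely to a nonstationary point for a certain *larger* deterministic sequence, which equals $0.99$ outside a set of iterations of density zero.

Our bounds also give new information under the original condition on the guesses. For a constant guess $p$ and a fixed tolerance, the worst-case median number of iterations is of order $p^{-3}$ as $p\to0$.

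The analysis of probabilistic models through submartingales is due to Bandeira, Scheinberg, and Vicente [1]. The relation between the update factors and the required probability appears in [9, 10]. Complexity bounds can be found in [5, 10] and, for a Levenberg–Marquardt method, in [2]. Probabilities below $1/2$ are covered in [3, 10] and, with noisy function values, by Scheinberg and Xie [13]. All these results assume a fixed positive lower bound on the probability, and we know of no earlier exact condition that dispenses with it.

The closest negative result is that of Huang and Zhang [11]. They show that probabilistic direct search on convex functions fails with positive probability when the probability of descent is strictly below the threshold set by the update factors. Like them, we establish failure by bounding the length of the path by a random series. In our counterexamples, however, the threshold condition holds at every iteration, and failure has probability one.

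Section 2 states the method and the assumptions. Sufficiency of (1) is proved in section 3, and necessity in section 4. Section 5 studies the two remedies, and section 6 contains some conclusions. Two auxiliary proofs are left to the appendix. We write $\|\cdot\|$ for the $\ell_2$-norm, $t^+=\max\{t,0\}$, and $s\wedge t=\min\{s,t\}$. The symbol $\asymp$ denotes equality up to factors bounded above and away from zero.

## 2. The Levenberg–Marquardt method with vanishing probabilities

Consider the problem

$$
\min_{x\in\mathbb R^n} f(x)=\tfrac12\|F(x)\|^2,
$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $f$ can be evaluated exactly. At the iterate $x_j$, a random gradient model $g_j$, a random Jacobian model $J_j$, and a regularization parameter $\gamma_j$ define the predicted reduction

$$
\operatorname{pred}_j(s)=-g_j^\top s-\tfrac12\|J_js\|^2-\tfrac12\gamma_j^2\|s\|^2 .
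$$

The following is [3, Algorithm 3.1] without the bound $p_{\min}$. The guess is made before the model is drawn, as the analysis in [3] also requires.

**Algorithm 2.1 (Levenberg–Marquardt method based on probabilistic gradient models).**

*Initialization.* Fix $\eta_1,p_{\max}\in(0,1)$, $\eta_2,\gamma_{\min}>0$, $\lambda>1$, a point $x_0$, and $\gamma_0\ge\gamma_{\min}$.

*For $j=0,1,2,\ldots$*

1. Choose a guess $p_j\in(0,p_{\max}]$, draw $g_j$ and $J_j$, and compute a step $s_j$.
2. Set $\rho_j=(f(x_j)-f(x_j+s_j))/\operatorname{pred}_j(s_j)$, with $\rho_j=0$ if $g_j=0$. Set $D_j=1$ if $\rho_j\ge\eta_1$ and $\|g_j\|\ge\eta_2/\gamma_j^2$, and $D_j=0$ otherwise.
3. Set $x_{j+1}=x_j+s_j$ if $\rho_j\ge\eta_1$, and $x_{j+1}=x_j$ otherwise. Set

$$
\gamma_{j+1}=\begin{cases}\max\{\gamma_j/\lambda^{(1-p_j)/p_j},\gamma_{\min}\}&\text{if }D_j=1,\\ \lambda\gamma_j&\text{if }D_j=0.\end{cases}
$$

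Random variables and their realizations are denoted by the same letters. The $\sigma$-algebra $\mathcal F_{j-1}$ represents the history before the $j$th model is drawn, so $x_j$, $\gamma_j$, and $p_j$ are $\mathcal F_{j-1}$-measurable.

*Assumption 2.1.* The gradient $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $\nu>0$. There are constants $\kappa_J,\theta>0$ such that, for every $j$ and every realization,

$$
\|J_j\|\le\kappa_J\qquad\text{and}\qquad \operatorname{pred}_j(s_j)\ge\frac\theta2\,\frac{\|g_j\|^2}{\|J_j\|^2+\gamma_j^2}.
$$

In [3] Lipschitz continuity is imposed on a level set. We impose it everywhere so that trial points are covered. The Cauchy decrease condition holds for all the steps considered in [3, section 4].

*Assumption 2.2.* For some $\alpha\in(0,2]$ and $\kappa_{eg}>0$, the events $S_j=\{\|g_j-\nabla f(x_j)\|\le\kappa_{eg}/\gamma_j^\alpha\}$ satisfy

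$$
p_j^*=P(S_j\mid\mathcal F_{j-1})\ge p_j .
$$

*Assumption 2.3.* There are deterministic nonincreasing sequences $\{a_j\}$ and $\{b_j\}$ such that $0<a_j\le p_j\le b_j\le p_{\max}$ for all $j$.

Within these bounds the guesses may depend on the history in any way. We denote the partial sums of (1) by

$$
\Lambda_k=\sum_{j<k}a_j^2\left(\sqrt{v_{j+1}}-\sqrt{v_j}\right),\qquad 1\le k\le\infty .
$$

It is convenient to work with the *level* $Y_j=\log_\lambda(\gamma_j/\gamma_{\min})\ge0$. With $h_j=(1-p_j)/p_j$, step 3 becomes

$$
Y_{j+1}=\begin{cases}(Y_j-h_j)^+&\text{if }D_j=1,\\ Y_j+1&\text{if }D_j=0.\end{cases} \tag{2}
$$

The next lemma collects standard facts of the kind used in [3, section 5]. It is proved in the appendix, and it holds for any update that keeps $\gamma_j\ge\gamma_{\min}$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and set $\kappa_c=\theta/(2+2\kappa_J^2/\gamma_{\min}^2)$.*

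(i) *One has $\|s_j\|\le2\|g_j\|/\gamma_j^2$. If $\rho_j\ge\eta_1$, then $f(x_j)-f(x_j+s_j)\ge\eta_1\kappa_c\|g_j\|^2/\gamma_j^2$.*

(ii) *For each $y\ge0$, at most $N(y)=f(x_0)(\gamma_{\min}\lambda^y)^6/(\eta_1\eta_2^2\kappa_c)$ iterations have $D_j=1$ and $Y_j\le y$.*

(iii) *For each $\epsilon>0$ there is a constant $y_\epsilon\ge0$ with the following property. If $S_j$ occurs, $\|\nabla f(x_j)\|\ge\epsilon$, and $Y_j\ge y_\epsilon$, then $\|g_j\|\ge\epsilon/2$ and $D_j=1$.*

## 3. Global convergence to first order critical points

The proof in [3] shows that $\gamma_j\to\infty$ and then uses a submartingale with bounded increments. Both steps rely on $p_{\min}>0$, so a different argument is needed.

The following heuristic, for a constant small probability $p$, explains where (1) comes from. The level resembles a random walk with mean zero and variance about $1/p$ per step, reflected at zero. In $k$ steps the reflection absorbs a total of about $\sqrt{k/p}$, in portions of size $1/p$. Zero is thus visited about $p\sqrt{k/p}$ times. After each visit the steps remain of useful length for only a bounded number of iterations, during which another accurate model arrives with probability of order $p$. This leaves about $p^2\sqrt{k/p}=\Lambda_k$ useful steps.

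We now turn to the proof. Fix $\epsilon>0$ and an integer $j_0\ge0$, and let

$$
T=\inf\{j\ge j_0:\|\nabla f(x_j)\|<\epsilon\}. \tag{3}
$$

Note that $\{j<T\}\in\mathcal F_{j-1}$. Consider $\mathcal F_j$-measurable variables $I_j\in\{0,1\}$ such that

$$
I_j\le 1_{S_j},\qquad P(I_j=1\mid\mathcal F_{j-1})\ge p_j, \tag{4}
$$

and define

$$
W_k=\sum_{j<k}\left(\frac{I_j}{p_j}-1\right),\qquad L_k=\max_{0\le i\le k}W_i .
$$

For $I_j=1_{S_j}$, the process $W_k$ is the submartingale of [3]. We first show that every increase of its running maximum is paid for, on average, by a decrease of $f$. The proof begins by comparing the level with a reflected walk, a device used for fixed probabilities in [12].

**Lemma 3.1.** *Let Assumptions 2.1–2.3 and (4) hold. There is a constant $K$, depending only on $\epsilon$, $j_0$, $f(x_0)$, and the constants in Algorithm 2.1 and Assumptions 2.1–2.2, such that*

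$$
E\sum_{j<T}a_j^2(L_{j+1}-L_j)\le K .
$$

*Proof.* Let $c=\lceil\max\{Y_0+j_0,\,y_\epsilon+1\}\rceil$ and $N=N(c+1)$. The process $Z_j=L_j-W_j$ satisfies $Z_{j+1}=(Z_j+1-I_j/p_j)^+$. We claim that

$$
Y_j\le Z_j+c\qquad\text{for all }j\le T. \tag{5}
$$

For $j\le j_0$ one has $Y_j\le Y_0+j_0\le c$. Suppose that (5) holds at an index $j$ with $j_0\le j<T$. If $Y_j<y_\epsilon$, then $Y_{j+1}\le c$. If $I_j=0$, then $Y_{j+1}\le Y_j+1\le Z_{j+1}+c$. In the remaining case $D_j=1$ by Lemma 2.1(iii), so

$$
Y_{j+1}=(Y_j-h_j)^+\le(Z_j-h_j)^++c=Z_{j+1}+c .
$$

This proves (5).

Next, consider the sets

$$
\mathcal A=\{j: j_0\le j<T,\ c\le Y_j<c+1\},\qquad \mathcal B=\{j: j_0\le j<T,\ Y_j\le c\}.
$$

The event $\{j\in\mathcal A\}$ belongs to $\mathcal F_{j-1}$, and $I_j\le D_j$ on this event. By (4) and Lemma 2.1(ii),

$$
E\sum_{j\in\mathcal A}a_j\le E\sum_{j\in\mathcal A}I_j\le N .
$$

For $j\in\mathcal B$, let $i(j)$ be the first index $i\ge j$ at which $i=T$, or $Y_i\ge c$, or $D_i=1$. Until then the level rises by one per iteration, so $i(j)\le j+c$ and $Y_{i(j)}<c+1$. Hence $i(j)$ equals $T$, or lies in $\mathcal A$, or is one of the at most $N$ indices with $D_i=1$ and $Y_i\le c+1$. Each index is the image of at most $c+1$ elements of $\mathcal B$, and $a_{j+c}\le a_{i(j)}\le1$. Therefore

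$$
E\sum_{j\in\mathcal B}a_{j+c}\le(c+1)(2N+1).
$$

Finally, $L_{j+1}-L_j\le1/a_j$, and this increment vanishes unless $Z_{j+1}=0$. If $j<T$ and $Z_{j+1}=0$, then (5) gives $j+1\in\mathcal B$, except when $j+1<j_0$ or $j+1=T$. Since $\sum_j(a_j-a_{j+c+1})\le c+1$, we obtain

$$
\sum_{j<T}a_j^2(L_{j+1}-L_j)\le j_0+1+\sum_{j\ge 0:\,j+1\in\mathcal B}a_j\le j_0+1+(c+1)+\sum_{j\in\mathcal B}a_{j+c}.
$$

The result follows with $K=j_0+1+2(c+1)(N+1)$. ∎

On the other hand, a martingale that accumulates variance must have a large maximum. We use the following elementary relative of Burkholder's weak-type inequality for the square function [4]. A proof is included in the appendix.

**Lemma 3.2.** *Let $M_0=0,M_1,\ldots,M_k$ be a martingale whose increments are bounded in absolute value by $H$. Suppose that their conditional variances add up to at least $\sigma^2$ almost surely, where $\sigma>0$ is a constant. Then, for every stopping time $\tau$,*

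$$
\sigma P(\tau\ge k)\le6E\,M_{\tau\wedge k}^++H .
$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and let $T$ be given by (3). Then, for every $k\ge1$,*

$$
P(T\ge k)\le\frac{C}{\Lambda_k},\qquad\text{where}\quad C=\frac{6K+2}{\sqrt{1-p_{\max}}}
$$

*does not depend on $\{a_j\}$ or $\{b_j\}$. If $\Lambda_\infty=\infty$, then almost surely*

$$
\liminf_{j\to\infty}\|\nabla f(x_j)\|=0 . \tag{6}
$$

*Proof.* Let $U_0,U_1,\ldots$ be independent uniform variables on $[0,1]$, independent of all the $\mathcal F_j$. Adjoin $U_0,\ldots,U_j$ to $\mathcal F_j$, which does not change the probabilities $p_j^*$. The variables

$$
I_j=1_{S_j}\,1_{\{U_j\le p_j/p_j^*\}} \tag{7}
$$

satisfy (4) with $P(I_j=1\mid\mathcal F_{j-1})=p_j$. Thus $\{W_i\}$ is a martingale for the filtration $\{\mathcal F_{i-1}\}$, for which $T$ is a stopping time. The increment $W_{j+1}-W_j$ is bounded in absolute value by $1/a_j$ and has conditional variance $h_j\ge(1-p_{\max})/b_j$. For $1\le i\le k$, Lemma 3.2 and the inequality $P(T\ge k)\le P(T\ge i)$ give

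$$
\sqrt{(1-p_{\max})v_i}\;P(T\ge k)\le6E\,L_{T\wedge i}+1/a_{i-1}. \tag{8}
$$

Introduce the nonnegative weights

$$
w_i=a_{i-1}^2-a_i^2\quad(1\le i<k),\qquad w_k=a_{k-1}^2 . \tag{9}
$$

They satisfy $\sum_{i=j+1}^kw_i=a_j^2$ for $j<k$, and hence

$$
\sum_{i=1}^kw_i\sqrt{v_i}=\Lambda_k,\qquad \sum_{i=1}^kw_iL_{T\wedge i}=\sum_{j<T\wedge k}a_j^2(L_{j+1}-L_j).
$$

Also, $\sum_i w_i/a_{i-1}\le2(a_0-a_{k-1})+a_{k-1}\le2$. Multiplying (8) by $w_i$, summing, and applying Lemma 3.1 proves the bound.

If $\Lambda_\infty=\infty$, then almost surely $T<\infty$ for all rational $\epsilon>0$ and all $j_0$, which is (6). ∎

## 4. Necessity of the condition

### 4.1. The expensive gradient case

Our negative results take place in the setting of [3, section 6.2], with a cheap routine whose steps are rejected.

*Assumption 4.1.* At iteration $j$ a variable $I_j\in\{0,1\}$ is drawn, with $P(I_j=1\mid\mathcal F_{j-1})=q_j$. If $I_j=1$, then $g_j=\nabla f(x_j)$. If $I_j=0$, then $g_j$ is such that $\rho_j<\eta_1$.

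When $q_j\ge p_j$, Assumption 2.2 holds for every $\alpha$ and $\kappa_{eg}$. Such models exist for every problem: by Lemma 2.1(i) and $f\ge0$, any $g_j$ with $\eta_1\kappa_c\|g_j\|^2>\gamma_j^2f(x_0)$ leads to rejection. A constant bias can have the same effect.

*Example 4.1.* Let $n=1$ and $F(x)=(x,0)^\top$, so that $f(x)=x^2/2$. Use the exact Jacobian and the exact step $s_j=-g_j/(1+\gamma_j^2)$. Let the cheap routine return $g_j=x_j-\beta$, where $0<x_0<\beta$. For $x_j\in(0,\beta)$, a cheap step increases $f$ and is rejected, while an exact step leads to $x_j\gamma_j^2/(1+\gamma_j^2)\in(0,\beta)$. Thus Assumptions 2.1 and 4.1 hold, and no iterate is stationary.

We say that a run *stalls* if $\{x_j\}$ converges and, unless some iterate is exactly stationary, its limit is not stationary. In Example 4.1 the exception cannot occur, so stalling means convergence to a nonstationary point. The relevant quantity is

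$$
G_k=\sum_{j<k}I_j\gamma_j^{-2}.
$$

**Lemma 4.1.** *Let Assumptions 2.1 and 4.1 hold, with any update that keeps $\gamma_j\ge\gamma_{\min}$. Then $\|\nabla f(x_j)\|\ge(1-2\nu G_k)\|\nabla f(x_0)\|$ for $j\le k$. Every run with $G_\infty<\infty$ stalls.*

*Proof.* Lemma 2.1(i) gives $\|x_{j+1}-x_j\|\le2I_j\gamma_j^{-2}\|\nabla f(x_j)\|$. With $t_j=2\nu I_j\gamma_j^{-2}$, it follows that

$$
(1-t_j)^+\|\nabla f(x_j)\|\le\|\nabla f(x_{j+1})\|\le(1+t_j)\|\nabla f(x_j)\| .
$$

The first claim follows from $\prod(1-t_j)^+\ge1-\sum t_j$.

If $\sum t_j<\infty$, the upper bound shows that the gradients are bounded. The path then has finite length, and $\{x_j\}$ converges. Choose $i$ with $\sum_{j\ge i}t_j\le1/2$. By the lower bound, the gradient at the limit has norm at least $\|\nabla f(x_i)\|/2$. ∎

### 4.2. A worst-case choice of the probabilities

We will show that Theorem 3.1 is sharp for the rule

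$$
q_j=p_j=\begin{cases}a_j&\text{if }Y_j\le2/a_j,\\ b_j&\text{if }Y_j>2/a_j.\end{cases} \tag{10}
$$

This rule looks reasonable, since it calls the exact gradient more often when many rejections have made $\gamma_j$ large. If $a_j=b_j$, it is simply the deterministic schedule $p_j=a_j$.

Under Assumption 4.1 with $q_j=p_j$, the variable $\xi_j=1-I_j/p_j$ takes the values $1$ and $-h_j$. It has conditional mean zero and conditional variance $h_j$. Since $D_j\le I_j$, equation (2) gives

$$
Y_{j+1}\ge Y_j+\xi_j . \tag{11}
$$

We first consider a block of iterations over which $a_j$ changes by less than a factor of two.

**Lemma 4.2.** *Let Assumption 4.1 hold. Let $B$ be a nonempty finite set of consecutive indices, and let $a\in(0,p_{\max}]$. Suppose that (10) is used for $j\in B$, with deterministic $a_j\in(a/2,a]$ and $b_j\in[a_j,p_{\max}]$. Set $V=\sum_{j\in B}1/b_j$. Then*

$$
E\sum_{j\in B}I_j\gamma_j^{-2}\le C_1\left(a+a^2\sqrt V+a^4V\right),
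$$

*where $C_1$ depends only on $\lambda$, $\gamma_{\min}$, and $p_{\max}$.*

*Proof.* Put $\ell=1/a>1$, so that $h_j<1/a_j<2\ell$ on $B$. Call an index $j\in B$ *low* if $Y_j\le2/a_j$, and *high* otherwise. Then

$$
\begin{aligned}
j\text{ low}&\ \Longrightarrow\ p_j\le a,\quad h_j\ge(1-p_{\max})\ell,\quad Y_j+\xi_j\in[-2\ell,5\ell],\\
j\text{ high}&\ \Longrightarrow\ h_j\le1/b_j,\quad Y_j-h_j\ge\ell .
\end{aligned}
$$

We start by bounding the number $n_B$ of low indices. Define $\Psi(y)=\int_y^\infty\psi(t)\,dt$ for $y\in\mathbb R$, where

$$
\psi(t)=\begin{cases}0&\text{if }t<0,\\ 1+t/\ell&\text{if }0\le t\le5\ell,\\ 6\big(1-(t-5\ell)/\sqrt V\big)^+&\text{if }t>5\ell.\end{cases}
$$

The function $\Psi$ is nonincreasing, and $0\le\Psi\le18\ell+3\sqrt V$. By (11), $\Psi(Y_{j+1})\le\Psi(Y_j+\xi_j)$. Since $\Psi(y)-3y^2/\sqrt V$ is concave on $\mathbb R$, Jensen's inequality gives, for high $j$,

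$$
E(\Psi(Y_{j+1})\mid\mathcal F_{j-1})-\Psi(Y_j)\le\frac{3h_j}{\sqrt V}\le\frac3{b_j\sqrt V}.
$$

On $[-2\ell,5\ell]$ one has $\Psi(y)\le\Psi(0)-y-y^2/(2\ell)$, with equality on $[0,5\ell]$. Hence, for low $j$,

$$
E(\Psi(Y_{j+1})\mid\mathcal F_{j-1})-\Psi(Y_j)\le-\frac{h_j}{2\ell}\le-\frac{1-p_{\max}}2 .
$$

Summing over $B$ and using the bounds on $\Psi$, we find

$$
E\,n_B\le\frac{36\ell+12\sqrt V}{1-p_{\max}}. \tag{12}
$$

Now let $\mu=\lambda^{-2}$, so that $\gamma_j^{-2}=\gamma_{\min}^{-2}\mu^{Y_j}$. By (2) and $D_j\le I_j$,

$$
\mu^{Y_{j+1}}\le\mu\,\mu^{Y_j}+I_j\,\mu^{(Y_j-h_j)^+}.
$$

The last term has conditional expectation at most $a$ for low $j$, and at most $\mu^\ell$ for high $j$. Summing over $B$, and using $0<\mu^{Y_j}\le1$ and $|B|\le V$, gives

$$
(1-\mu)\,E\sum_{j\in B}\mu^{Y_j}\le1+aE\,n_B+V\mu^\ell .
$$

Separating low and high indices once more,

$$
E\sum_{j\in B}I_j\mu^{Y_j}=E\sum_{j\in B}p_j\mu^{Y_j}\le aE\sum_{j\in B}\mu^{Y_j}+V\mu^\ell\le\frac{a+a^2E\,n_B+2V\mu^\ell}{1-\mu}.
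$$

The result follows from (12) and $\sup_{\ell\ge1}\ell^4\mu^\ell<\infty$. ∎

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, and use (10) with sequences as in Assumption 2.3. There is a constant $C_2$, depending only on $\lambda$, $\gamma_{\min}$, and $p_{\max}$, such that*

$$
E\,G_k\le C_2\left(a_0+\Lambda_k+\Lambda_k^2\right)\qquad\text{for all }k\ge1 .
$$

*If $\Lambda_\infty<\infty$, then Algorithm 2.1 stalls almost surely.*

*Proof.* For $l\ge0$, let

$$
B_l=\{j<k:2^{-l-1}a_0<a_j\le2^{-l}a_0\},\qquad V_l=\sum_{j\in B_l}1/b_j,\qquad u_l=(2^{-l}a_0)^2\sqrt{V_l}.
$$

Each $B_l$ consists of consecutive indices, and $B_0\cup\dots\cup B_l$ is an initial segment of $\{0,\ldots,k-1\}$. Thus

$$
\sqrt{V_l}\le\sum_{j\in B_0\cup\dots\cup B_l}\left(\sqrt{v_{j+1}}-\sqrt{v_j}\right).
$$

For $j\in B_i$ one has $\sum_{l\ge i}(2^{-l}a_0)^2\le\frac{16}3a_j^2$. Exchanging the order of summation gives $\sum_lu_l\le\frac{16}3\Lambda_k$. Applying Lemma 4.2 to each nonempty $B_l$,

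$$
E\,G_k\le C_1\sum_l\left(2^{-l}a_0+u_l+u_l^2\right)\le C_1\left(2a_0+\tfrac{16}3\Lambda_k+\left(\tfrac{16}3\Lambda_k\right)^2\right).
$$

If $\Lambda_\infty<\infty$, then $E\,G_\infty<\infty$, and Lemma 4.1 applies. ∎

### 4.3. The exact condition

Theorems 3.1 and 4.1 together answer the question raised in the introduction.

**Theorem 4.2.** *Fix the constants of Algorithm 2.1 and nonincreasing sequences with $0<a_j\le b_j\le p_{\max}$. Property (6) holds almost surely for all problems, starting points, models, and guesses satisfying Assumptions 2.1–2.3 if and only if $\Lambda_\infty=\infty$. This condition is equivalent to*

(i) *$\sum_j a_j^2/\sqrt{j+1}=\infty$, when $b_j=p_{\max}$ for all $j$;*

(ii) *$\sum_j a_j^{3/2}/\sqrt{j+1}=\infty$, when $b_j=a_j$ for all $j$;*

(iii) *$4r-t\le1$, when $a_j\asymp j^{-r}$ and $b_j\asymp j^{-t}$ with $0\le t\le r$.*

*Proof.* Sufficiency is Theorem 3.1. Necessity follows from Theorem 4.1 applied to Example 4.1. For the special cases, note that

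$$
\frac1{2b_j\sqrt{v_{j+1}}}\le\sqrt{v_{j+1}}-\sqrt{v_j}\le\frac1{b_j\sqrt{v_{j+1}}}.
$$

This gives (i). It also gives (iii), where the terms of (1) are of order $j^{-2r+(t-1)/2}$.

In case (ii) the terms are of order $a_j/\sqrt{v_{j+1}}$. With $i=\lfloor j/2\rfloor$, monotonicity yields $(i+1)/a_i\le v_{j+1}\le(j+1)/a_j$. Hence

$$
\frac{a_j^{3/2}}{\sqrt{j+1}}\le\frac{a_j}{\sqrt{v_{j+1}}}\le\frac{a_i^{3/2}}{\sqrt{i+1}},
$$

and each $i$ corresponds to two values of $j$. ∎

The same two theorems determine the cost of small probabilities that are bounded away from zero. Let $T_\epsilon$ be the index (3) with $j_0=0$.

**Corollary 4.1.** *Let Assumptions 2.1–2.3 hold with constant $a_j=a$ and $b_j=b$, and set $k_*=b/a^4$. Then*

$$
P(T_\epsilon\ge k)\le C\sqrt{k_*/k}\qquad\text{for all }k\ge1 .
$$

*If, in addition, Assumption 4.1 and (10) hold and $0<\epsilon\le\|\nabla f(x_0)\|/2$, then*

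$$
P(T_\epsilon\le k)\le4\nu C_2\left(a+2\sqrt{k/k_*}\right)\qquad\text{for }1\le k\le k_* .
$$

*Proof.* Here $\Lambda_k=\sqrt{k/k_*}$, so the first bound is Theorem 3.1. For the second, $T_\epsilon\le k$ implies $4\nu G_k\ge1$ by Lemma 4.1. Apply Markov's inequality and Theorem 4.1. ∎

Thus, with the problem, the other constants, and $\epsilon\le\|\nabla f(x_0)\|/2$ fixed, the worst-case median of $T_\epsilon$ is of order $b/a^4$ as $a\to0$. For a constant probability $p$ this is $p^{-3}$. The expected number of exact gradients computed in that many iterations is of order $p^{-2}$, which grows as the calls are made rarer.

### 4.4. More exact gradients can prevent convergence

Rule (10) depends on the history. The exponent $1/4$ is nevertheless sharp even for probabilities fixed in advance, provided that they are allowed to oscillate.

**Proposition 4.1.** *Let $r>1/4$. There is a deterministic sequence with $p_{\max}(j+1)^{-r}\le p_j\le p_{\max}$, equal to $p_{\max}$ outside a set of density zero, for which Algorithm 2.1 stalls almost surely under Assumptions 2.1 and 4.1 with $q_j=p_j$.*

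*Proof.* Decreasing $r$ strengthens the statement, so we may take $r=1/4+2\delta\le1/3$ with $\delta>0$. Set $p_0=p_{\max}$. For $k=1,2,4,8,\ldots$, split $\{k,\ldots,2k-1\}$ into the set $B_k$ of its first $k'=\lceil k^{1/2+r}\rceil$ elements and the remainder $B_k'$. Set $p_j=a:=p_{\max}k^{-r}$ on $B_k$, and $p_j=p_{\max}$ on $B_k'$. The required bounds on $p_j$ hold. The union of the sets $B_k$ has density zero because $1/2+r<1$.

Apply Lemma 4.2 to $B_k$ with $a_j=b_j=a$. Here $V=k'/a\asymp k^{1+4\delta}$ and $a^2\sqrt V\asymp k^{-2\delta}$. The expected contribution of $B_k$ to $G_\infty$ is therefore $O(k^{-2\delta})$, which is summable over the powers of two.

It remains to treat the sets $B_k'$. Since the $p_j$ are deterministic, the $\xi_j$ are independent. By (11) and $Y_j\ge0$,

$$
Y_{k+k'}\ge\max_{0\le i\le k'}M_i,\qquad\text{where}\quad M_i=\sum_{l=1}^{i}\xi_{k+k'-l}.
$$

The process $M_i$ is a martingale in its own filtration, with increments in $[-1/a,1]$ and total variance $(1-a)V$. Let $y=k^{1/2+\delta}$, and let $\tau$ be the first $i\le k'$ with $M_i\ge y$, or $\infty$ if there is none. Then $M_{\tau\wedge k'}\le y+1$, and Lemma 3.2 gives

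$$
P(Y_{k+k'}<y)\le P(\tau\ge k')\le\frac{6(y+1)+1/a}{\sqrt{(1-a)V}}=O(k^{-\delta}).
$$

By Kolmogorov's maximal inequality, the partial sums of the $\xi_j$ over $B_k'$ fall below $-y/2$ with probability at most $4k/(p_{\max}y^2)=O(k^{-2\delta})$.

The Borel–Cantelli lemma and (11) now show that, almost surely, $Y_j\ge y/2$ throughout $B_k'$ for all large $k$. The contribution of $B_k'$ to $G_\infty$ is then at most $k\gamma_{\min}^{-2}\lambda^{-y}$, which is summable. Hence $G_\infty<\infty$ almost surely, and Lemma 4.1 applies. ∎

For $1/4<r\le1/3$, the smaller sequence $p_{\max}(j+1)^{-r}$ guarantees (6), by Theorem 4.2(ii). In Example 4.1 the iterates are monotone, so (6) means $x_j\to0$. Taking $r=0.3$ and $p_{\max}=0.99$ gives the instance described in the introduction.

## 5. Recovering convergence for smaller probabilities

### 5.1. Conservative guesses

Complexity analyses such as [5, 10] require the probability of accuracy to be strictly above the threshold set by the update factors. For Algorithm 2.1 the natural counterpart is to underestimate $p_j^*$ by a fixed factor. This improves the critical exponent to $1/2$. No further improvement is possible as long as every rejection multiplies $\gamma_j$ by $\lambda$ and the bound $\gamma_{\min}$ is kept.

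**Theorem 5.1.** *Let Assumption 2.1 hold.*

(i) *Let Assumptions 2.2–2.3 hold with $p_j^*\ge(1+\delta)p_j$ for some $\delta>0$. Then $P(T\ge k)\le K/(\delta\sum_{j<k}a_j^2)$ for $k\ge1$. In particular, (6) holds almost surely if $\sum a_j^2=\infty$.*

(ii) *Let Assumption 4.1 hold with deterministic $q_j$ such that $\sum q_j^2<\infty$. Then Algorithm 2.1 stalls almost surely, whatever the guesses. This remains true if, after accepted steps, $\gamma_{j+1}\ge\gamma_{\min}$ is chosen by any rule based on the history.*

*Proof.* (i) Take $I_j=1_{S_j}$ in (4). Then $W_i-\delta i$ is a submartingale with bounded increments on every finite horizon. For $1\le i\le k$, optional stopping gives

$$
\delta i\,P(T\ge k)\le\delta E(T\wedge i)\le E\,W_{T\wedge i}\le E\,L_{T\wedge i}.
$$

Multiply by the weights (9) and sum. Since $\sum_i i\,w_i=\sum_{j<k}a_j^2$, Lemma 3.1 gives the bound. Property (6) follows as in Theorem 3.1.

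(ii) Let $\mu=\lambda^{-2}$ and $e_j=E\,\mu^{Y_j}$. We have $Y_{j+1}=Y_j+1$ when $I_j=0$, and $Y_{j+1}\ge0$ always. Thus $e_{j+1}\le\mu e_j+q_j$, and so

$$
e_j\le\mu^j+\sum_{i<j}\mu^{j-1-i}q_i .
$$

By Young's convolution inequality, $\{e_j\}$ is square summable. Therefore $E\,G_\infty=\gamma_{\min}^{-2}\sum q_je_j<\infty$, and Lemma 4.1 applies. ∎

Taking $p_j=a_j$ and $q_j=(1+\delta)a_j\le1$ in Example 4.1 shows that the condition in (i) is also necessary.

### 5.2. A modified update

Theorem 5.1(ii) suggests slowing down the increase of $\gamma_j$. We replace $\lambda$ by $\lambda^{p_j}$, which preserves the ratio between the two exponents of Algorithm 2.1. To obtain convergence of the whole sequence of gradients, we also move only when $D_j=1$, as is done in [2, 6].

**Algorithm 5.1 (Levenberg–Marquardt method for vanishing probabilities).** Proceed as in Algorithm 2.1, with step 3 replaced by the following.

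3. If $D_j=1$, set $x_{j+1}=x_j+s_j$ and $\gamma_{j+1}=\max\{\gamma_j/\lambda^{1-p_j},\gamma_{\min}\}$. Otherwise, set $x_{j+1}=x_j$ and $\gamma_{j+1}=\lambda^{p_j}\gamma_j$.

Assumption 2.3 is no longer needed. The last part of the proof below adapts the usual passage from a liminf-type to a lim-type result in trust-region methods [1, 7].

**Theorem 5.2.** *Let Assumptions 2.1–2.2 hold for Algorithm 5.1. Almost surely on the event $\{\sum_jp_j=\infty\}$,*

$$
\lim_{j\to\infty}\|\nabla f(x_j)\|=0 .
$$

*Proof.* Let $I_j$ be given by (7). Fix $\epsilon>0$, and set

$$
\mathcal K=\{j:\|\nabla f(x_j)\|\ge\epsilon,\ Y_j\ge y_\epsilon\}.
$$

By Lemma 2.1, $I_j\le D_j$ for $j\in\mathcal K$, and

$$
E\sum_{j\in\mathcal K}p_j\gamma_j^{-2}=E\sum_{j\in\mathcal K}I_j\gamma_j^{-2}\le\frac{4f(x_0)}{\eta_1\kappa_c\epsilon^2}.
$$

A martingale with bounded increments almost surely either has a finite limit or has upper limit $+\infty$ and lower limit $-\infty$ [8, Theorem 5.3.1]. Outside a null set, we thus have

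$$
\sum_{j\in\mathcal K}p_j\gamma_j^{-2}<\infty\qquad\text{and}\qquad\sum_{j<k}(p_j-I_j)\not\to+\infty . \tag{13}
$$

Consider a realization satisfying (13) and $\sum p_j=\infty$.

We first show that $Y_j\to\infty$. Given $y\ge0$, Lemma 2.1(ii) shows that, from some iteration on, $Y_{j+1}=Y_j+p_j$ whenever $Y_j\le y+1$. The level therefore exceeds $y+1$ at some later iteration. Afterwards it can fall only from above $y+1$, and by less than one, so it stays above $y$.

In particular, $Y_{j+1}-Y_j=p_j-D_j$ for all large $j$. If all large $j$ belonged to $\mathcal K$, these increments would be at most $p_j-I_j$, contradicting (13). Hence $\|\nabla f(x_j)\|<\epsilon$ infinitely often.

Suppose now that $\|\nabla f(x_i)\|\ge2\epsilon$ for infinitely many $i$. For a large such $i$, let $k>i$ be the first index with $\|\nabla f(x_k)\|<\epsilon$. Then $i,\ldots,k-1\in\mathcal K$. With $c_1=\lambda^{2(1-p_{\max})}-1$ and $c_2=2\ln\lambda$, the update gives, for large $j$,

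$$
\gamma_{j+1}^{-2}-\gamma_j^{-2}\ge(c_1D_j-c_2p_j)\,\gamma_j^{-2}.
$$

Summing and using (13),

$$
c_1\sum_{j=i}^{k-1}D_j\gamma_j^{-2}\le\gamma_k^{-2}+c_2\sum_{j\in\mathcal K,\ j\ge i}p_j\gamma_j^{-2}\longrightarrow0\qquad\text{as }i\to\infty .
$$

By Lemma 2.1(i), an iteration with $D_j=1$ decreases $f$ by at least $\eta_1\kappa_c\gamma_j^2\|s_j\|^2/4$. The Cauchy–Schwarz inequality then yields

$$
\frac{\epsilon^2}{\nu^2}\le\|x_k-x_i\|^2\le\left(\sum_{j=i}^{k-1}D_j\gamma_j^2\|s_j\|^2\right)\left(\sum_{j=i}^{k-1}D_j\gamma_j^{-2}\right)\le\frac{4f(x_0)}{\eta_1\kappa_c}\sum_{j=i}^{k-1}D_j\gamma_j^{-2}\longrightarrow0,
$$

a contradiction. Thus $\limsup\|\nabla f(x_j)\|\le2\epsilon$. Letting $\epsilon$ range over the positive rationals completes the proof. ∎

The condition $\sum p_j=\infty$ cannot be weakened. In Example 4.1 with summable deterministic $q_j=p_j$, the exact gradient is almost surely called only finitely often. The iterates then stop at a nonstationary point, however $\gamma_j$ is updated.

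## 6. Conclusions

We have determined exactly which nonincreasing sequences can replace $p_{\min}$ and $p_{\max}$ in the convergence guarantee for the method of [3], under Assumptions 2.1–2.2. Balancing the update factors against the probability of accuracy is not enough when that probability vanishes. Accurate models must also arrive while the regularization parameter is moderate, and the series (1) measures how often this happens in the worst case. Algorithm 5.1 removes this obstacle and converges under the weakest possible condition, $\sum p_j=\infty$.

The negative results are worst-case statements, based on inaccurate models whose steps are rejected. They do not rule out better behavior for particular noise distributions. We have not tried to optimize the dependence of the constants on $\epsilon$. We also leave open whether the lower limit in (6) can be replaced by a limit for Algorithm 2.1 under condition (1).

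## Appendix

*Proof of Lemma 2.1.* Since $\gamma_j\ge\gamma_{\min}$, Assumption 2.1 gives

$$
\kappa_c\frac{\|g_j\|^2}{\gamma_j^2}\le\operatorname{pred}_j(s_j)\le-g_j^\top s_j-\tfrac12\gamma_j^2\|s_j\|^2 . \tag{14}
$$

The right-hand side is thus nonnegative, so $\|s_j\|\le2\|g_j\|/\gamma_j^2$. The rest of (i) follows from the definition of $\rho_j$.

By (i), an iteration with $D_j=1$ decreases $f$ by at least $\eta_1\kappa_c\eta_2^2/\gamma_j^6$. The values $f(x_j)$ are nonnegative and nonincreasing, which proves (ii).

For (iii), choose $y_\epsilon\ge0$ so large that $Y_j\ge y_\epsilon$ implies

$$
\gamma_j^2\ge\max\left\{\nu,\frac{2\eta_2}\epsilon\right\},\qquad\gamma_j^\alpha\ge\frac{2\kappa_{eg}}\epsilon\max\left\{1,\frac2{\kappa_c(1-\eta_1)}\right\}.
$$

Under the hypotheses of (iii), $\|g_j\|\ge\epsilon/2\ge\eta_2/\gamma_j^2$. By Lipschitz continuity and (14),

$$
f(x_j)-f(x_j+s_j)\ge-\nabla f(x_j)^\top s_j-\frac\nu2\|s_j\|^2\ge\operatorname{pred}_j(s_j)-\frac{\kappa_{eg}}{\gamma_j^\alpha}\|s_j\| .
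$$

Using (i) and (14) again, we get $1-\rho_j\le2\kappa_{eg}/(\kappa_c\gamma_j^\alpha\|g_j\|)\le1-\eta_1$. Hence $D_j=1$. ∎

*Proof of Lemma 3.2.* We may assume that $\sigma>H$. Since $E\,M_{\tau\wedge k}=0$, we have

$$
R:=E|M_{\tau\wedge k}|=2E\,M_{\tau\wedge k}^+ .
$$

Let $\tau'$ be the minimum of $\tau\wedge k$ and the first index $i$ with $|M_i|\ge\sigma$. Then $|M_{\tau'}|\le\sigma+H\le2\sigma$. Also $E|M_{\tau'}|\le R$, because $|M_i|$ is a submartingale.

Let $Q_i$ be the sum of the conditional variances of the first $i$ increments. Optional stopping for $M_i^2-Q_i$ gives

$$
E\,Q_{\tau'}=E\,M_{\tau'}^2\le2\sigma R .
$$

On the event $\{\tau\ge k\}$, either $|M_{\tau'}|\ge\sigma$, or $\tau'=k$ and $Q_{\tau'}\ge\sigma^2$. Markov's inequality yields $P(\tau\ge k)\le R/\sigma+2R/\sigma$, which proves the lemma. ∎

## References

[1] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, *Convergence of trust-region methods based on probabilistic models*, SIAM J. Optim., 24 (2014), pp. 1238–1264.

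[2] E. Bergou, Y. Diouane, V. Kungurtsev, and C. W. Royer, *A stochastic Levenberg–Marquardt method using random models with complexity results*, SIAM/ASA J. Uncertain. Quantif., 10 (2022), pp. 507–536.

[3] E. Bergou, S. Gratton, and L. N. Vicente, *Levenberg–Marquardt methods based on probabilistic gradient models and inexact subproblem solution, with application to data assimilation*, SIAM/ASA J. Uncertain. Quantif., 4 (2016), pp. 924–951.

[4] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab., 1 (1973), pp. 19–42.

[5] C. Cartis and K. Scheinberg, *Global convergence rate analysis of unconstrained optimization methods based on probabilistic models*, Math. Program., 169 (2018), pp. 337–375.

[6] R. Chen, M. Menickelly, and K. Scheinberg, *Stochastic optimization using a trust-region method and random models*, Math. Program., 169 (2018), pp. 447–487.

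[7] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[8] R. Durrett, *Probability: Theory and Examples*, 4th ed., Cambridge University Press, Cambridge, 2010.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

[10] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Complexity and global rates of trust-region methods based on probabilistic models*, IMA J. Numer. Anal., 38 (2018), pp. 1579–1597.

[11] C. Huang and Z. Zhang, *Non-convergence analysis of probabilistic direct search*, preprint, arXiv:2606.01320, 2026.

[12] B. Jin, K. Scheinberg, and M. Xie, *Sample complexity analysis for adaptive optimization algorithms with stochastic oracles*, preprint, arXiv:2303.06838, 2023.

[13] K. Scheinberg and M. Xie, *Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis*, preprint, arXiv:2511.19411, 2025.
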